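# Network Scheduling Without a Dispatcher

Claude

*Autonomous unpublished manuscript*

### The Price of Locality for Total Weighted Completion Time

**Abstract.** Total weighted completion time in a network of $m$ machines can be approximated within a constant factor if one dispatcher sees all jobs. We ask what remains when the machines decide for themselves and messages travel no faster than jobs. The machines know the network and share a clock. Link capacities and local computation are unlimited.

We show that no constant ratio is possible. On certain networks of maximum degree 3, every randomized distributed algorithm has competitive ratio $\Omega(\sqrt{\log m}/\log\log m)$. This holds even for identical machines and jobs of unit length and weight that are all present at time 0. On the other hand, we give a randomized on-line algorithm with ratio $O(\log m/(\log\log m)^2)$ for every network of unrelated machines. These two bounds do not match: the second is the square of the first. A constant ratio is achieved for networks that exclude a fixed minor or have bounded doubling dimension.

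For identical machines we also study algorithms in which each job follows a route chosen without regard to the other jobs. Their best worst-case ratio is $\Theta(\log m/\log\log m)$.

## 1 Introduction

Randomized rounding needs remarkably little coordination. Schulz and Skutella [SS97] obtain a $(2+\varepsilon)$–approximation for $R\,|\,r_{ij}\,|\sum w_jC_j$ by letting every job choose its machine independently, with probabilities read off a linear program (LP). For identical machines and machine-independent release dates, even the uniform choice works. They motivate machine-dependent release dates by *network scheduling*, where a job must be transmitted to a machine before it can run there. In a network, however, the data of the LP must be transmitted as well. We ask whether a constant performance guarantee survives once this takes time.

The model is as follows. There is a set $M$ of $m$ machines with a metric $d$ of delays. We write $B(u,t)$ for the set of machines within distance $t$ of $u$. Job $j$ appears at its *origin* $o_j\in M$ at time $r_j\geqslant0$. It has a weight $w_j>0$ and a positive integral processing time $p_{ij}$ on machine $i$. It must be processed without interruption on one machine, and it cannot start on machine $i$ before
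$$r_{ij}=r_j+d(o_j,i).$$
We denote by OPT the optimum of the resulting instance of $R\,|\,r_{ij}\,|\sum w_jC_j$.

In a *distributed* algorithm, every machine knows $d$ and the current time. It learns about jobs only when they appear at it, or through messages and jobs sent by other machines. Anything sent from $u$ to $v$ arrives $d(u,v)$ time units later. Links have no capacities, and computation takes no time. Thus, once all random bits are fixed,

> (L) what machine $v$ does up to time $t$ is determined by the jobs with origin in $B(v,t)$.

The algorithm has *competitive ratio* $\varrho$ if its expected cost is at most $\varrho\cdot\mathrm{OPT}$ for every job set fixed in advance.

Network scheduling was first posed as a distributed problem [DLLX90, AKP92]. Awerbuch, Kutten, and Peleg [AKP92] obtained polylogarithmic ratios for job delays on identical machines. Alon, Kalai, Ricklin, and Stockmeyer [AKRS94] proved a lower bound of $\Omega(\log m/\log\log m)$ for the maximum delay. Work on total weighted completion time has instead assumed central control [PSW94, HSSW97, SS97]. There, Im and Li [IL16] improved the off-line guarantee to 1.8786. For on-line unrelated machines without transmission delays, Bienkowski, Kraska, and Liu [BKL21] obtained the ratios 3 and 2.443 for deterministic and randomized algorithms, respectively.

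Our main result is that central control is necessary for a constant ratio. We prove a lower bound of $\Omega(\sqrt{\log m}/\log\log m)$ for unit jobs on identical machines. We know of no earlier superconstant bound for this objective in this model.

The bound does not follow from [AKRS94], since one late job makes the maximum delay large but hardly affects the average. Its closest relative is the $\Omega(\sqrt{\log m/\log\log m})$ bound of Kuhn, Moscibroda, and Wattenhofer [KMW16] on the time needed to approximate a maximum matching. Their algorithms do not know the graph and must match along single edges. Here the network is known, and jobs may travel much farther than in the optimum. We use a different construction, a high power of a cycle with one surplus and one deficit.

For every network of unrelated machines we achieve the ratio $O(\log m/(\log\log m)^2)$. The machines assemble a fractional schedule from local LPs, and each job rounds it privately, as in [SS97]. For identical machines, we give an algorithm with ratio $O(\log m/\log\log m)$ that sends no messages and routes each job independently of all others. We show that this is optimal among such algorithms. Both algorithms achieve a constant ratio on networks that exclude a fixed minor, such as planar networks, and on networks of bounded doubling dimension. We do not determine the optimal ratio of unrestricted distributed algorithms on general networks.

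The upper bounds build on several known ideas. Phases of doubling length come from Hall, Schulz, Shmoys, and Wein [HSSW97]. Averaging local LP solutions and raising fractional values geometrically both appear in [KMW16]. Our overlapping neighborhoods are a fractional form of the decompositions in [AP90, MPX13]. A running time of $O(\log m/(\log\log m)^2)$ was obtained for approximate matching and vertex cover by Davies-Peck [Dav26], who also uses clusters to reduce the effective degree.

Section 2 contains the lower bound. Sections 3 and 4 treat unrelated and identical machines, respectively. Both rely on certain probability distributions on the network, whose construction is deferred to Section 5.

## 2 A Lower Bound for Distributed Network Scheduling

Consider a cycle with one job on every machine, except that one machine has two jobs and the opposite machine has none. If all jobs along one half of the cycle move by one step, the load is balanced. Halfway between the two special machines, however, nobody knows in which direction to move. On a single cycle this hardly matters. We show that the errors accumulate in a product of many cycles.

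Let $T$ and $D$ be positive integers, let $L=12T$, and let $V=(\mathbb Z/L\mathbb Z)^D$. The distance between two points of this *torus* is the largest cyclic distance in any coordinate. For a sign $s\in\{-1,+1\}$ put
$$f_s(0)=1+s,\qquad f_s(6T)=1-s,\qquad f_s(z)=1\ \text{ otherwise}.$$
For $\sigma\in\{-1,+1\}^D$ define the *demand*
$$n_\sigma(x)=\prod_{t=1}^D f_{\sigma_t}(x_t).$$

This demand can be spread evenly in one step. Let $\varphi_{+1}$ map $z$ to $z-1$ for $z=1,\dots,6T$, and let $\varphi_{-1}$ map $z$ to $z+1$ for $z=0,\dots,6T-1$. Both maps fix all other points. Then $z$ has exactly $f_s(z)$ preimages under $\varphi_s$. The product map $\varphi_\sigma:V\to V$ therefore satisfies
$$d(y,\varphi_\sigma(y))\leqslant1\qquad\text{and}\qquad|\varphi_\sigma^{-1}(x)|=n_\sigma(x). \tag{1}$$
In particular, the total demand is $|V|$.

The next lemma shows that a local rule cannot always serve more than half of this demand, even with moves of length $T$ and capacity $\gamma$ at every point.

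**Lemma 1.** *Let $\gamma\geqslant1$ and*
$$D\geqslant36\,T^2\bigl(6+\sqrt{2\ln\gamma}\bigr)^2. \tag{2}$$
*Suppose that the functions $F_\sigma:V\times V\to\mathbb R_{\geqslant0}$ satisfy, for all $\sigma$, $x$, and $y$:*

*(a) $\sum_{y'}F_\sigma(x,y')\leqslant n_\sigma(x)$;*

*(b) $\sum_{x'}F_\sigma(x',y)\leqslant\gamma$;*

*(c) $F_\sigma(x,y)=0$ if $d(x,y)>T$;*

*(d) $F_\sigma(x,y)=F_{\sigma'}(x,y)$ whenever $n_\sigma$ and $n_{\sigma'}$ agree on $B(y,T)$.*

*Then $\Phi_\sigma:=\sum_{x,y}F_\sigma(x,y)\leqslant|V|/2$ for some $\sigma$.*

*Proof.* Let $\chi(z)=1$ for $z\in\{-3T,\dots,3T-1\}$, and let $\chi(z)=-1$ on the other half of the cycle. Define
$$H_\sigma(x)=\sum_{t=1}^D\sigma_t\,\chi(x_t).$$
We first show that, for uniformly random $\sigma$,
$$E\Bigl(\sum_{x,y}F_\sigma(x,y)\bigl(H_\sigma(x)-H_\sigma(y)\bigr)\Bigr)=0. \tag{3}$$

By (c), it suffices to consider $x,y$ with $d(x,y)\leqslant T$ and a coordinate $t$ with $\chi(x_t)\neq\chi(y_t)$. The function $\chi$ is constant within distance $2T$ of $0$, and also within distance $2T$ of $6T$. Hence $y_t$ has distance more than $T$ from both points. Changing $\sigma_t$ therefore does not change the demand on $B(y,T)$. By (d), $F_\sigma(x,y)$ does not depend on $\sigma_t$, so $E(\sigma_tF_\sigma(x,y))=0$. This proves (3).

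Now fix $\sigma$. If $x$ is drawn with probability $n_\sigma(x)/|V|$, its coordinates are independent. Each term $\sigma_t\chi(x_t)$ has mean $2/L$ and variance at most 1. Thus $H_\sigma(x)$ deviates from $2D/L$ by at most $\sqrt D$ in expectation. With (a) we get
$$\sum_{x,y}F_\sigma(x,y)H_\sigma(x)\geqslant\frac{2D}{L}\,\Phi_\sigma-|V|\sqrt D. \tag{4}$$

If $y$ is drawn uniformly, then $H_\sigma(y)$ is a sum of $D$ independent uniform signs. For $a=\sqrt{2D\ln\gamma}$, Hoeffding's inequality gives
$$E\bigl(\max\{H_\sigma(y)-a,0\}\bigr)\leqslant\int_0^\infty e^{-(a+s)^2/(2D)}\,ds\leqslant\frac1\gamma\sqrt{\frac{\pi D}2}\leqslant\frac{2\sqrt D}\gamma .$$
With (b) we get
$$\sum_{x,y}F_\sigma(x,y)H_\sigma(y)\leqslant a\,\Phi_\sigma+2|V|\sqrt D. \tag{5}$$

Together, (3), (4), and (5) yield $(2D/L-a)\,E(\Phi_\sigma)\leqslant3|V|\sqrt D$. By (2), we have $2D/L-a\geqslant6\sqrt D$. Hence $E(\Phi_\sigma)\leqslant|V|/2$. □

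**Theorem 2.** *There are networks with arbitrarily many machines on which every randomized distributed algorithm has competitive ratio $\Omega(\sqrt{\log m}/\log\log m)$, even if $p_{ij}=w_j=1$ and $r_j=0$ for all $i$ and $j$. The networks can be chosen to be tori, or graphs of maximum degree 3 with unit delays and a machine at every node.*

*Proof.* We begin with tori. Let $T\geqslant2$ and $\gamma=T$, and let $D$ be the least integer satisfying (2). Put one machine at every $x\in V$, together with jobs named $(x,1),\dots,(x,n_\sigma(x))$. By (1), all $m=|V|$ jobs can be completed by time 2. Thus $\mathrm{OPT}\leqslant2m$.

Given an algorithm, let $F_\sigma(x,y)$ be the expected number of jobs with origin $x$ that are completed on machine $y$ by time $T$. Conditions (a), (b), and (c) hold for every feasible schedule, and (d) follows from (L). So, for some $\sigma$, at least $m/2$ jobs are expected to finish after time $T$. The ratio is therefore at least $T/4$. Since $D=\Theta(T^2\log T)$, we have $\log m=\Theta(T^2\log^2T)$, which gives the claimed bound.

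To reduce the degree, let $b=2D$ and replace every $x\in V$ by a complete binary tree of depth $b$. Whenever $d(x,y)=1$, join a leaf of the tree of $x$ to a leaf of the tree of $y$ by a path with $2b$ inner nodes. Every point has $3^D-1<2^b$ neighbors, so we can use each leaf at most once. The *cell* of $x$ consists of its tree and the $b$ nearest inner nodes of each attached path. All cells have the same number $N=2^{O(D)}$ of nodes.

Put $Nn_\sigma(x)$ jobs at the root of the cell of $x$. Roots of neighboring cells are within distance $4b+1$, and every node is within distance $2b$ of its own root. By (1), all jobs can be completed by time $6b+2\leqslant7b$.

A simple path between the cells of $x$ and $y$ passes through intermediate cells at least $d(x,y)-1$ times. Each passage takes at least $2b$ steps. Hence a path of length at most $bT$ can only join cells with $d(x,y)\leqslant T/2+1\leqslant T$.

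Let $F_\sigma(x,y)$ be $1/N$ times the expected number of jobs from the cell of $x$ that are completed in the cell of $y$ by time $bT$. Then (a)–(d) hold with $\gamma=bT=2DT$. Condition (2) can again be met with $D=\Theta(T^2\log T)$. By Lemma 1, the ratio is at least $T/14$. The number of machines is $m=NL^D$, so $\log m=\Theta(T^2\log^2T)$ as before. □

*Remark 3.* Apart from feasibility, the proof uses only (L). The machines may therefore share their random bits. Moreover, if the algorithm is given machines of speed $s$, this only multiplies $\gamma$ by $s$. The bound thus persists for every speed that is polylogarithmic in $m$.

## 3 Unrelated Parallel Machines in a Network

Our algorithm lets every machine also act as a *hub* that solves an LP for nearby jobs. Each machine divides its capacity among the hubs, and each job offers itself to them in fractions. We need these two divisions to be similar whenever the job is close to the machine.

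Fix a scale $\tau>0$. A *kernel of radius $\rho$* is a family of probability distributions $\mu_u$ on $M$, one for each $u\in M$, such that $\mu_u$ is supported on $B(u,\rho\tau)$. It *covers $u$ with factor $g$* if
$$\sum_{c\in M}\min\{\mu_i(c),\,g\,\mu_u(c)\}\geqslant\frac78\qquad\text{for all }i\in B(u,\tau). \tag{6}$$
For $k\geqslant1$, the network is *$k$–smooth* if, at every scale, some kernel of radius $k$ covers all machines with factor $k$.

A large factor can be offset by several rounds of communication. A *plan of cost $K$* at scale $\tau$ consists of

- a number $\beta\geqslant1$ and a partition of $M$ into classes $U_1,\dots,U_q$;
- for each class $U_h$, an integer $R_h\geqslant1$ and a kernel of radius $\rho_h$ that covers all machines in $U_h$ with factor $\beta^{R_h}$.

With $\lambda=6(\beta+1)$, these must satisfy
$$2\rho_hR_h+1\leqslant K\quad\text{for all }h,\qquad\qquad\lambda\sum_{h=1}^qR_h\leqslant K. \tag{7}$$
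A $k$–smooth network has plans of cost $12k$: take $q=R_1=1$ and $\beta=k$. Plans depend only on the network, so all machines know them in advance.

Call a pair $(i,j)$ *admissible* if $r_{ij}+p_{ij}\leqslant\tau$. Suppose that hub $c$ has received offers $a_{jc}$ from the jobs of one class, whose kernel is $\mu$. It solves the following LP, which has a variable for every admissible pair involving these jobs:
$$
(LP_c)\qquad
\begin{aligned}
\text{maximize}\quad&\sum_{i,j}w_jx_{ijc}\\
\text{subject to}\quad&\sum_ix_{ijc}\leqslant a_{jc}&&\text{for all }j,\\
&\sum_jp_{ij}x_{ijc}\leqslant\lambda\tau\,\mu_i(c)&&\text{for all }i,\\
&x_{ijc}\geqslant0 .
\end{aligned}
$$
We think of $x_{ijc}$ as a request for a piece of job $j$ on behalf of machine $i$. Assume now that there is a plan of cost $K$ at every scale.

**Algorithm D**

The origin of job $j$ draws $\alpha_j$ uniformly from $(0,1)$, independently of all other jobs. Phase $\ell=0,1,\dots$ has scale $\tau=2^\ell$ and starts at time $K\tau$. Let $z_j$ be the fraction of $j$ that is unassigned at the start of the phase; initially $z_j=1$. The jobs with $r_j\leqslant\tau$ and $z_j>0$ take part.

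The classes work separately and in parallel. Jobs with origin in $U_h$ begin with the offers $a_{jc}=\beta z_j\mu_{o_j}(c)$ and go through $R_h$ rounds, each of length $2\rho_h\tau$:

1) The origin of $j$ sends the data of $j$ and each positive offer $a_{jc}$ to hub $c$.
2) Every hub $c$ solves $(LP_c)$ and returns its requests.
3) The origin accepts the requests, scaled down if necessary so that the total assigned fraction of $j$ does not exceed 1. If this fraction reaches 1, the job is *exhausted* and makes no further offers. Otherwise its next offer to $c$ is $\beta\sum_ix_{ijc}$.
4) The accepted pieces of $j$, over all rounds and phases, are laid out consecutively in $[0,1]$. When the piece containing $\alpha_j$ is accepted, the job is sent to the machine of that piece.

Every machine processes the jobs sent to it as early as possible, in order of their phases.

The origin continues Steps 1–3 even after the job has left. Consequently, all offers and requests are deterministic, and the assignments of different jobs are independent.

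For the analysis, fix an optimal schedule. Let $i(j)$ be the machine and $C_j^*$ the completion time of job $j$ in it. Let $W_\ell$ be the total weight of the jobs with $C_j^*>2^\ell$. Let $Z_\ell=\sum_jw_jz_j$ be the unassigned weight at the start of phase $\ell$, including jobs not yet released.

**Lemma 4.** *For every $\ell\geqslant0$,*
$$Z_{\ell+1}\leqslant\tfrac14Z_\ell+\tfrac34W_\ell. \tag{8}$$

*Proof.* Let $X_j$ be the total fraction of $j$ requested in phase $\ell$, and let $g_j=\min\{z_j,X_j\}$ be the accepted fraction. In any one round, the offers of $j$ sum to at most $\beta z_j$. The job stops making offers once it is exhausted. Hence
$$X_j\leqslant(\beta+1)\,g_j. \tag{9}$$

Let $G$ be the set of jobs with $C_j^*\leqslant\tau$. For $j\in G$, the pair $(i(j),j)$ is admissible, and $d(o_j,i(j))\leqslant\tau$. Let $S_j$ be the set of hubs that requested less than the offer of $j$ in some round of the phase. Writing $\mu$ for the kernel of the class of $j$, we claim that
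$$\tfrac78z_j\leqslant g_j+\sum_{c\in S_j}\mu_{i(j)}(c)\qquad\text{for all }j\in G. \tag{10}$$
This is clear if $g_j=z_j$. Otherwise, every hub $c\notin S_j$ requested $\beta^{R_h}z_j\mu_{o_j}(c)$ in the last round, and this was accepted. Multiplying (6) by $z_j\leqslant1$ then gives (10).

Next, fix one class. For hub $c$ and round $s$, take an optimal dual solution of $(LP_c)$. Let $\pi_{ics}\geqslant0$ be its variable for the constraint of machine $i$. By duality, $\lambda\tau\sum_i\mu_i(c)\pi_{ics}$ is at most the optimum of this LP.

If the offer of $j$ is not used up, its dual variable is zero by complementary slackness. Dual feasibility then gives $w_j\leqslant p_{ij}\pi_{ics}$ for every admissible pair $(i,j)$. The jobs $j\in G$ with $i(j)=i$ have total processing time at most $\tau$ on machine $i$. Summing over the jobs of this class, we obtain
$$\sum_{j\in G}w_j\sum_{c\in S_j}\mu_{i(j)}(c)\leqslant\sum_{c,s}\sum_i\tau\,\mu_i(c)\,\pi_{ics}\leqslant\frac1\lambda\sum_jw_jX_j\leqslant\frac16\sum_jw_jg_j ,$$
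where the last step uses (9).

Summing over all classes and applying (10) yields $\frac78\sum_{j\in G}w_jz_j\leqslant\frac76\sum_jw_jg_j$. Therefore
$$Z_\ell-Z_{\ell+1}=\sum_jw_jg_j\geqslant\tfrac34\sum_{j\in G}w_jz_j\geqslant\tfrac34(Z_\ell-W_\ell).\qquad\square$$

**Lemma 5.** *If nonnegative numbers $Z_\ell$ satisfy (8) and $Z_0=\sum_jw_j$, then $\sum_{\ell\geqslant0}2^\ell Z_\ell\leqslant6\cdot\mathrm{OPT}$.*

*Proof.* By induction, $Z_\ell\leqslant4^{-\ell}Z_0+\frac34\sum_{t<\ell}4^{t+1-\ell}W_t$. Hence
$$\sum_\ell2^\ell Z_\ell\leqslant2Z_0+3\sum_t2^tW_t.$$
Since $C_j^*\geqslant1$, the numbers $2^t$ with $t\geqslant0$ and $2^t<C_j^*$ sum to at most $2C_j^*-1$. Thus $\sum_t2^tW_t\leqslant2\cdot\mathrm{OPT}-Z_0$, and the claim follows. □

**Theorem 6.** *With plans of cost $K$, Algorithm D has competitive ratio at most $30K$. In particular, it achieves the ratio $O(\log m/(\log\log m)^2)$ on every network of unrelated machines, and $O(k)$ on every $k$–smooth network.*

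*Proof.* By Lemmas 4 and 5, $Z_\ell$ tends to zero, so every job is assigned with probability 1.

Condition on job $j$ being sent to machine $i$ in phase $\ell$. As $(i,j)$ is admissible, the journey takes at most $\tau=2^\ell$, and $p_{ij}\leqslant\tau$. By the first condition in (7), all jobs of phases $0,\dots,\ell$ reach their machines by time $2K\tau$. Thus $C_j$ is at most $2K\tau$ plus the work sent to machine $i$ in these phases.

In one round of one class, the hubs request at most $\lambda\tau\sum_c\mu_i(c)=\lambda\tau$ units of work for machine $i$. By the second condition in (7), phases $0,\dots,\ell$ together request at most $2K\tau$. By independence, this bounds the conditional expected work of the other jobs. The conditional expectation of $C_j$ is therefore at most $(4K+1)\tau\leqslant5K\,2^\ell$.

The expected weight assigned in phase $\ell$ is at most $Z_\ell$, so Lemma 5 gives the ratio $30K$. Plans of cost $O(\log m/(\log\log m)^2)$ are constructed in Theorem 10. □

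## 4 Identical Parallel Machines in a Network

Now let $p_{ij}=p_j$. In the absence of delays, Schulz and Skutella send each job to a uniformly random machine. In a network, the right distance to travel depends on the load, so we allow a job to try several machines in turn.

We call an algorithm *blind* if every job follows a route whose distribution depends only on the network and the job's own data. A route is a sequence of machines that begins at the origin. The job visits them in order until one of them keeps it. The following blind algorithm works on any $k$–smooth network and sends no messages.

**Algorithm B**

For $\ell=0,1,\dots$, let $\tau=2^\ell$, and let $\mu$ be a kernel of radius $k$ at this scale that covers all machines with factor $k$. Every job with $r_j\leqslant\tau$ that has not yet been kept takes part in phase $\ell$.

1) Independently of everything else, job $j$ draws $c$ from $\mu_{o_j}$. It then draws a machine $v$ with probability $\mu_v(c)/\sum_i\mu_i(c)$.
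2) The job travels to $v$ and waits there until time $6k\tau$.
3) Each machine scans its visitors with $p_j\leqslant\tau$ in order of nonincreasing $w_j/p_j$. It keeps them until their total length is at least $8k\tau$ or none is left.

Kept jobs are processed as early as possible, in order of their phases.

The machine $v$ lies within $2k\tau$ of the origin, and hence within $3k\tau$ of the job's previous stop. Step 2 is therefore feasible. The route depends on neither $p_j$ nor $w_j$.

**Theorem 7.** *On a $k$–smooth network of identical machines, Algorithm B has competitive ratio at most $144k$. In particular, it achieves the ratio $O(\log m/\log\log m)$ on every network of identical machines.*

*Proof.* Fix the outcome of all phases before phase $\ell$. Let $G$ be the set of jobs with $C_j^*\leqslant\tau$ that have not been kept. For the analysis only, *mark* a job $j\in G$ that has drawn $c$ with probability $\min\{1,k\mu_{i(j)}(c)/\mu_{o_j}(c)\}$, independently of the other jobs.

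Since the kernel covers $i(j)$, each $j\in G$ is marked with probability at least $7/8$. The expected total length of the marked visitors of machine $v$ is at most
$$\sum_{j\in G}p_j\sum_ck\,\mu_{i(j)}(c)\,\frac{\mu_v(c)}{\sum_i\mu_i(c)}\leqslant k\tau\sum_c\mu_v(c)=k\tau ,$$
where hubs with $\sum_i\mu_i(c)=0$ are omitted. Here we used that the optimal schedule puts at most $\tau$ units of work from $G$ on each machine.

Call $v$ *light* if its marked visitors have total length at most $8k\tau$. Suppose that $j$ is marked and visits $v$. By Markov's inequality, the other marked visitors have total length at most $7k\tau$ with probability at least $6/7$. In that case $v$ is light.

By the greedy rule, a light machine keeps at least as much weight as its marked visitors have. So the expected weight kept in the phase is at least $\frac78\cdot\frac67=\frac34$ of the weight of $G$. Hence (8) holds with $Z_\ell$ the expected weight not kept before phase $\ell$.

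A machine keeps at most $9k\tau$ units of work in phase $\ell$, and at most $18k\tau$ in phases $0,\dots,\ell$. A job kept in phase $\ell$ is thus completed by time $24k\,2^\ell$. Lemma 5 gives the ratio $144k$. The second statement follows from Theorem 10. □

**Theorem 8.** *There are networks with arbitrarily many machines on which every blind algorithm has competitive ratio $\Omega(\log m/\log\log m)$, even if $p_j=w_j=1$ and $r_j=0$ for all jobs.*

*Proof.* For a positive integer $T$, let $Q=4T$ and $M=\{1,\dots,Q\}^Q$ with the Hamming distance. For $t,a\in\{1,\dots,Q\}$, instance $(t,a)$ has jobs $(x,1),\dots,(x,Q)$ at every machine $x$ with $x_t=a$. These $m$ jobs can be spread along coordinate $t$, so $\mathrm{OPT}\leqslant2m$.

Within its first $T$ units of length, a route changes at most $T$ different coordinates. Each of the $mQ$ possible jobs occurs in exactly one instance for each $t$, always with the same distribution of routes. We average over the $Q^2$ instances. In one of them, the expected number of jobs that reach a machine with $x_t\neq a$ by time $T$ is at most $mQT/Q^2=m/4$.

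The $m/Q$ machines with $x_t=a$ complete at most $m/4$ jobs by time $T$. So at least $m/2$ jobs are expected to finish later, and the ratio is at least $T/4$. Since $m=Q^Q$, the claim follows. □

Together, Theorems 6 and 8 show that coordination improves the worst-case ratio by an unbounded factor, even for identical machines.

## 5 Construction of Kernels

It remains to provide the kernels and plans. For general networks we use exponentially decaying weights. In the following lemma, distances are measured in units of $\tau$.

**Lemma 9.** *Let $\rho\geqslant8$ and $\theta\geqslant2$. For every machine $v$, let $\mu_v(c)$ be proportional to $\theta^{-d(v,c)}$ on $B(v,\rho)$ and zero elsewhere. This kernel covers with factor $\theta^3$ every machine $u$ that satisfies*
$$8\,|B(u,2\rho)|\leqslant\theta^{\rho/2}\,|B(u,\rho/4)|. \tag{11}$$

*Proof.* Write $A_v=\sum_{c\in B(v,\rho)}\theta^{-d(v,c)}$, and let $d(u,i)\leqslant1$. Then
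$$A_i\geqslant|B(u,\rho/4)|\,\theta^{-\rho/4-1}.$$
Let $S$ be the set of all $c\in B(u,2\rho)$ with $d(i,c)>\rho-1$. By (11) and $\rho\geqslant8$,
$$\sum_{c\in S}\theta^{-d(i,c)}\leqslant\tfrac18\,|B(u,\rho/4)|\,\theta^{1-\rho/2}\leqslant\tfrac18A_i .$$
This has two consequences. First, $\mu_i$ gives probability at least $7/8$ to $B(i,\rho-1)$. Second,
$$A_u\leqslant\theta\sum_{c\in B(u,\rho)}\theta^{-d(i,c)}\leqslant2\theta A_i .$$
Every $c\in B(i,\rho-1)$ lies in $B(u,\rho)$ and therefore satisfies $\mu_i(c)\leqslant2\theta^2\mu_u(c)\leqslant\theta^3\mu_u(c)$. This proves (6). □

For special networks we use a known result on random partitions [KPR93, GKL03]. Consider the shortest-path metrics of graphs that exclude a fixed minor, or the metrics of doubling dimension at most a fixed bound. For each such class there is a constant $C$ with the following property. For every $\Delta>0$, there is a random partition into parts of diameter at most $\Delta$ that separates any two points $u,v$ with probability at most $C\,d(u,v)/\Delta$.

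For tori we use smooth product distributions, an idea taken from Raz [Raz11] and from Alon and Klartag [AK09].

**Theorem 10.**

*(a) Every network is $O(\log m/\log\log m)$–smooth.*

*(b) Every network has plans of cost $O(\log m/(\log\log m)^2)$ at all scales.*

*(c) Networks that exclude a fixed minor or have bounded doubling dimension are $O(1)$–smooth.*

*(d) The tori of Section 2 with dimension $D\geqslant2$ are $O(\sqrt{D/\log D})$–smooth.*

*Proof.* (a) Let $k\geqslant8$ be the least integer with $k^{k/6}\geqslant8m$. For $\rho=k$ and $\theta=k^{1/3}$, condition (11) holds at every machine.

(b) Let $q\geqslant1$ be the least integer with $q^2\,64^q\geqslant4\log_2m$, and put $k=64^q$. Then $k=O(\log m/(\log\log m)^2)$. Set $\beta=8^q$ and, for $h=1,\dots,q$,
$$\rho_h=8^{q+h},\qquad R_h=8^{q-h},\qquad\theta_h=2^{qR_h}.$$
Thus $\theta_h^3=\beta^{R_h}$ and $\theta_h^{\rho_h/2}=2^{qk/2}$.

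Fix a machine $u$. Since $2\rho_h=\rho_{h+1}/4$, the product of the $q$ ratios $|B(u,2\rho_h)|/|B(u,\rho_h/4)|$ telescopes and is at most $m$. Choose an index $h$ whose ratio is at most $m^{1/q}$, and put $u$ into $U_h$.

We have $q^2k/4\geqslant\log_2m$ and $q^2k/4\geqslant3q$, so $8m^{1/q}\leqslant2^{qk/2}$. By Lemma 9, the kernel with parameters $\rho_h$ and $\theta_h$ covers $u$ with factor $\beta^{R_h}$. Finally, $\rho_hR_h=k$ and $\lambda\sum_hR_h\leqslant12\cdot8^q\cdot8^q/7\leqslant2k$. Hence (7) holds with $K=2k+1$.

(c) Take a random partition with $\Delta=8C\tau$, and let $\mu_u$ be the distribution of the lowest-numbered machine in the part of $u$. Two machines within distance $\tau$ lie in the same part with probability at least $7/8$. So (6) holds with $g=1$.

(d) For $\tau<1$ the point masses form a suitable kernel. Otherwise let $t=\lfloor\tau\rfloor$, let $k\geqslant3$ be an integer, and put
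$$\psi(z)=\max\{kt-|z|,0\},\qquad A=\sum_{z\in\mathbb Z}\psi(z)^2\geqslant\tfrac23(kt)^3,\qquad P(z)=\frac{\psi(z)^2}A.$$
We obtain $\mu_u$ by adding an independent sample from $P$ to every coordinate of $u$. This kernel has radius $k$. Reduction modulo $L$ cannot decrease the left-hand side of (6), so we may work in $\mathbb Z^D$.

Consider one coordinate and a shift $s$ with $|s|\leqslant t$. Let $\psi'(z)=\psi(z-s)$ and $P'(z)=P(z-s)$, so that $|\psi-\psi'|\leqslant t$. Call $z$ *good* if $\psi(z)\geqslant2t$. The other points have $\psi<2t$ and $\psi'<3t$. Summing squares shows that their probability is at most $8/k^3$ under $P$ and at most $27/k^3$ under $P'$.

At a good point, $\psi+\psi'\leqslant3\psi'$, and hence $(P-P')^2/P'\leqslant9t^2/A$. There are at most $2kt$ good points. Therefore
$$\sum_{z\text{ good}}\frac{P^2}{P'}=\sum_{z\text{ good}}\Bigl(\frac{(P-P')^2}{P'}+2P-P'\Bigr)\leqslant\frac{27}{k^2}+1+\frac{27}{k^3}\leqslant e^{54/k^2}.$$

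Now let $d(u,i)\leqslant\tau$ and draw $c$ from $\mu_i$. All coordinates of $c-i$ are good except with probability at most $8D/k^3$. By independence and Markov's inequality, the probability that all are good and $\mu_i(c)>k\mu_u(c)$ is at most $e^{54D/k^2}/k$. Both bounds are at most $1/16$ if $k$ is a sufficiently large constant multiple of $\sqrt{D/\log D}$. This gives (6) with $g=k$. □

By part (c), Algorithms D and B achieve constant ratios on planar networks and on the other classes named there. By part (d), the best competitive ratio on the tori used in Theorem 2 is $\Theta(\sqrt{D/\log D})=\Theta(\sqrt{\log m}/\log\log m)$, for identical and for unrelated machines. A stronger lower bound would therefore need different networks.
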